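# Stability of Priority-Aware NoCs with Deflection Routing Is Undecidable Just Above a Sharp Load Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Analytical models of priority-aware networks-on-chip (NoCs) take the deflection probability as an input, although it is determined by the buffers, the sinks and the traffic. This paper asks whether performance can be computed from these primitives. The model is a torus of unidirectional rings with Y-X routing, finite buffers, deterministic sink service times and no buffer reservation. We prove that it is always stable when the utilizations of all sinks sum to less than 1. For every buffer size and every $\varepsilon>0$, we then construct one NoC with Bernoulli sources in which this sum is at most $1+\varepsilon$ and stability is an undecidable function of a single injection rate. Every link and every sink is offered a load of at most $\varepsilon$. No always-terminating algorithm can bound the average latency at all of the stable rates. The construction uses a designed traffic pattern and some slow sinks.

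## 1 Introduction

Cycle-accurate NoC simulation is slow, so designers use analytical models to predict saturation and average latency. Priority-aware NoCs look like good candidates for such models. A packet in the network has priority over a packet waiting to enter. A packet that finds a full buffer at its turning point or destination is deflected and tries again one lap later.

Mandal et al. [1] gave a latency model for this architecture and reported good agreement with an industrial simulator. Their model needs the deflection probability $p_d$, which they obtain from simulation, and they leave its analytical modeling open. A model that also predicted $p_d$ would turn the architecture and the traffic directly into a saturation point and a latency.

This paper shows that no such model can be accurate on all inputs. Deflected packets keep their slots, so congestion at one buffer can stop unrelated traffic. This coupling is strong enough to perform arbitrary computations, and their outcome can decide whether the NoC saturates. The results concern the unidirectional, reservation-free model of Section 3.1. *The contributions are:*

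- A proof that the NoC is stable under bursty traffic whenever the total sink utilization is below 1.
- A proof that this threshold is sharp. Arbitrarily close above it, stability is undecidable, even for one fixed NoC with one varying rate and arbitrarily lightly loaded links and sinks.
- A proof that the average latency of this NoC has no computable upper bound over its stable rates.

Section 2 reviews earlier work, and Section 3 states the model and the results. Section 4 proves the stability condition and builds the NoC. Section 5 analyzes it, and Section 6 concludes.

## 2 Related Work

Queueing approximations are available for general NoCs [2], for priority arbitration [3, 4], and for priority arbitration with deflection [1]. Rigorous results exist for single slotted rings. Coffman, Kahale and Leighton [5] bound waiting times for geometric transit times. Storm et al. [6] show that the stability region is a polytope when packets exit with prescribed probabilities. In both works, the exit of a packet does not depend on congestion. Starvation by transit traffic is a well-known problem of rings [7].

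Queueing networks can be unstable although every server is underloaded [8], even at very small loads [9]. Gamarnik [10] proved stability undecidable for constrained random walks and for generalized priority policies. The closest result is due to Gamarnik and Katz [11], who reduce counter machines to networks with static priorities. Their networks have deterministic arrivals, a prescribed initial state, zero service times and packet dropping. Baeumer and Kresin [12] prove undecidability of stationarity for signed Hawkes processes, where random fluctuations and all initial states must also be controlled.

Several ideas are borrowed. The use of counter machines follows [10, 11]. Storing counters as powers of a constant is standard for hybrid automata [13], and simulation with summable error probabilities appears in [14]. The stability proof uses fluid scaling [15] and state-dependent drift [16].

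In contrast to [10, 11], the topology family, routing and arbitration are fixed here. Arrivals are random, and no packet is lost. The proof builds a clocked circuit out of deflections. Congestion itself supplies this circuit with packets and resets it, so no initial state has to be prescribed.

## 3 Background and Overview

### 3.1 Assumptions and Notations

**Architecture:** The NoC has $H$ rows and $N$ columns. Each column is a ring of $H$ slots that move down one node per cycle. Each row is a ring of $N$ slots that move right. A packet travels along its source column to its *junction*, the node in its destination row, and then along that row.

Each node has three FIFO queues: an unbounded *egress queue*, a *junction queue* of capacity $B\ge1$, and an *ingress queue* of capacity $B$. Its sink has an integer service time $T\ge 1$. In every cycle, each node performs these steps in order.

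1. The sink does one unit of work on the head of the ingress queue. A packet leaves after $T$ units.
2. A packet in the row slot that is destined to this node enters the ingress queue if there is room.
3. If the row slot is empty, it takes the head of the junction queue.
4. A packet in the column slot that turns here enters the junction queue if there is room.
5. If the column slot is empty, it takes the head of the egress queue.
6. New packets join the egress queue, and the slots advance.

A packet that tries to enter a queue in step 2 or 4 makes an *attempt*. If it fails, it is *deflected* and stays in its slot. A sink with $T=1$ is *fast* and never deflects. The reservation of buffer space for repeatedly deflected packets, mentioned in [1], is not modeled.

**Traffic:** Class $i$ has a source and a destination in different rows and columns. Its arrivals per cycle are i.i.d., have mean $\lambda_i$ and finite variance, and equal zero with positive probability. Classes are independent. This covers the bursty traffic of [1]. The *utilization* of class $i$ is $\rho_i=\lambda_iT_i$, where $T_i$ is the service time of its sink.

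**Stability:** The NoC is *stable* if the Markov chain started from the empty state is positive recurrent. Its *average latency* is then the stationary mean number of packets divided by $\sum_i\lambda_i$. The *workload* of a set of classes is the sink time that their present packets still need. The total workload is $Y$.

We use the following form of Foster's criterion [16]. Suppose that, for some $c>0$, each state outside a finite set has a bounded stopping time $\nu\ge1$ with

$$\mathbb E\,Y(\nu)^2+c\,\mathbb E\sum_{t<\nu}Y(t)\le Y(0)^2. \tag{1}$$

Then the NoC is stable with finite average latency. Indeed, summing (1) bounds the expected sum of $Y$ until the finite set is reached.

### 3.2 Overview of the Results and the Approach

A two-counter machine is a finite program that can increment a counter, decrement a positive counter, branch on zero, and halt. There is such a machine for which halting from the counter values $(n,0)$ is undecidable [17].

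**Theorem 1.** *If $\sum_i\rho_i<1$, the NoC is stable and has finite average latency.*

**Theorem 2.** *Given a two-counter machine $M$, a buffer size $B\ge1$ and a rational $\varepsilon\in(0,1]$, one can construct a NoC with Bernoulli classes as follows. All rates but one are fixed rationals. The remaining rate is $\lambda_0/(1+4^n)$, where $\lambda_0$ is rational and $n\ge 0$ is an integer. For every $n$:*

*(a) $\sum_i\lambda_i\le\varepsilon$, each sink has utilization at most $\varepsilon$, and $\sum_i\rho_i\le1+\varepsilon$.*

*(b) If $M$ halts from $(n,0)$, the NoC is stable and has finite average latency.*

*(c) Otherwise, starting from the empty state, the number of packets tends to infinity almost surely.*

**Corollary 3.** *For every $B$ and $\varepsilon$ there is one NoC as in Theorem 2 for which stability is an undecidable property of $n$. Its stability region is neither monotone nor semialgebraic. No algorithm that terminates for every $n$ outputs a finite upper bound on the average latency for every stable $n$.*

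The NoC has two parts. A *polling column* serves its classes one at a time and is loaded just below its capacity. A *controller* is blocked during one part of each polling tour and accumulates packets. It then spends these packets on running $M$, and it stalls the polling column until $M$ halts or the packets run out.

If $M$ halts, the stall is negligible in long tours, and the backlog shrinks. Otherwise the stall is proportional to the backlog, and the backlog grows.

| Symbol | Meaning |
|---|---|
| $m,\ \rho=(1-\eta)/m$ | Number of bulk classes and utilization of each |
| $\sigma$ | Bound on the total utilization of all other classes |
| $\delta$ | Rate of each lock, probe, driver and clock class |
| $\theta$ | Rate of each trigger class |
| $p$ | Clock period of the controller |
| $\Delta=4(H+B)$ | Settling time of a relay |
| $\kappa=3H+2B$ | Free slots offered in a served round |

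*Table 1: Notation for the construction.*

Terms $O(1)$ depend on the NoC and its rates, but not on its state.

## 4 Methodology

### 4.1 A Conservation Bound for Deflected Traffic

**Lemma 1.** *(a) In any interval, the number of attempts at a junction is at most the work done by the sinks in its row, plus $O(1)$.*

*(b) Suppose an egress queue in some column is nonempty for $t$ consecutive cycles. Then the sinks in the rows where that column's classes turn do at least $t-O(1)$ work in those cycles.*

*Proof.* After an attempt at a junction, the junction queue is nonempty. So an occupied row slot leaves that node in the next cycle. Within $N$ cycles its packet makes an attempt at its destination, and that sink works in the following cycle. Different junction attempts give different units of work, because a row packet visits its destination once between two passages of the junction. This proves (a).

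In (b), an occupied column slot leaves the node in every cycle. Each such departure leads to a different junction attempt within $H$ cycles. The junctions of a column lie in different rows, so (a) can be summed over them. ∎

The same argument shows that some sink eventually works whenever a packet is present. Hence the NoC empties from every state if arrivals stop, and the chain started from the empty state is irreducible.

*Proof of Theorem 1.* Fix $t_0$. If $Y(0)$ is large enough, some egress queue stays nonempty for $t_0$ cycles. Lemma 1 gives

$$\mathbb E[Y(t_0)-Y(0)]\le\Big(\sum_i\rho_i-1\Big)t_0+O(1),$$

which is at most $-1$ for large $t_0$. The increment has bounded second moment, so (1) holds with $\nu=t_0$ and a small $c$. ∎

### 4.2 An Illustration with a Single Column

Throughout the construction, junctions lie in even rows and even columns, and destinations lie in odd columns. The rightmost column that has sources is the polling column. From top to bottom, it contains the junctions of

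$$\text{bulk class }1,\quad \textit{start},\quad \textit{brake},\quad \text{bulk classes }2,\dots,m.$$

The start and brake classes are called *triggers*. Each of these $m+2$ classes has its source directly *below* its junction, so its packets travel almost a full lap. Each bulk class has its own row and a sink with service time $N$, located directly left of the polling column.

A class *holds* a slot from the time it fills the slot until the slot passes its source empty and is not refilled.

**Lemma 2.** *The following statements hold up to $O(1)$ cycles.*

*(a) A class with a nonempty egress queue keeps its slots and takes every unheld slot that reaches it. While one egress queue stays nonempty, each slot changes holder at most $m+2$ times.*

*(b) While a class holds a slot, the sinks in its row work at total rate at least $1/H$.*

*(c) While a bulk class holds a slot, its sink works at rate at least $1-H/N$. While it holds all slots, its sink works at rate 1, and every row slot is occupied from its junction to its sink. While it holds none, its sink is idle.*

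*Proof.* A slot freed at a junction meets the source of the same class first, and then the other sources in cyclic order. This gives (a).

A held slot produces an attempt every $H$ cycles, so Lemma 1 gives (b). For a bulk class, each attempt is followed by an occupied row slot that reaches the sink a fixed time later. Thus idle periods of the sink last at most $H$ cycles, while busy periods last at least $N$. With all slots held, there is an attempt in every cycle. This gives (c). ∎

### 4.3 Logic Gates from Deflections

All remaining classes form the controller. Each has its source directly *above* its junction. A *relay* is a column with three classes:

- a *probe*, which turns into the input row and leaves at a fast sink one hop later;
- a *driver*, which turns into the output row;
- a *lock*, which turns into the row of bulk class 1 and leaves at a fast sink one hop later.

The controller is *powered* if the egress queues of all probes, all drivers and the clock class defined below are nonempty, and the row of class 1 has been free of class-1 packets for $H$ cycles. Lock packets are then never deflected and have no effect on the other classes. Sections 4.3 and 4.4 assume that the controller is powered.

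In column $c$ we use the local time $s=t-c$. A row slot keeps its local time as it moves right, and gains $N$ when it wraps around. A class *sees* 1 or 0 at time $s$ according to whether the row slot at its junction is occupied or empty just before step 3.

Let $a$ and $b$ be the probe and the driver, in either order. Let $d<H$ be the distance down from the junction of $a$ to that of $b$. The relay is *$a$-full* if all its slots carry $a$-packets, the junction queue of $a$ is full, and that of $b$ is empty.

**Lemma 3.** *(a) If $a$ sees 0 at time $s$, the junction queue of $b$ is nonempty at the end of time $s+d$.*

*(b) If $a$ sees 1 and $b$ sees 0 for $\Delta$ cycles, the relay becomes $a$-full. It stays $a$-full as long as $a$ sees 1.*

*(c) Starting from an $a$-full relay, and as long as no $b$-packet is deflected, $b$-packets reach their junction exactly at the times $s+d$ for which $a$ sees 0 at time $s$.*

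*(d) If the relay is $a$-full, and then $a$ sees 0 and $b$ sees 1 for $\Delta$ cycles, $a$ sends exactly $H+2B$ packets into its row.*

*Proof.* (a) The junction queue of $a$ has room at time $s$, so the column slot leaves it without an $a$-packet. After passing the source of $b$, this slot carries a $b$-packet.

(b) No $b$-packet is deflected. So after $H+2$ cycles, every slot brings an $a$-packet to the junction of $a$. That queue sends nothing and is full $B$ cycles later. After another $H+2$ cycles, all slots carry $a$-packets. The junction queue of $b$ then empties within $B$ cycles. No slot is freed as long as $a$ sees 1.

(c) Every slot brings an $a$-packet to the junction of $a$. That queue stays full and frees a slot exactly when it sends a packet. Class $b$ fills each freed slot.

(d) By (b), the relay ends $b$-full, so all $a$-packets have left. There were $H+B$ initially. One more is injected for each slot freed at the junction of $b$, and that queue accepts exactly $B$ packets. ∎

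A *gate* is a row together with the relays whose drivers turn into it. These drivers have a fast sink in column $N-1$. The *output* is the occupancy of the row to the right of all these relays. Probes can read it there without affecting one another.

**Lemma 4.** *(a) Suppose $j$ relays of a gate read the same row and see 0 at time $s$. Then the output is 1 at times $s+d+1,\dots,s+d+j$.*

*(b) If all inputs of a gate with $k$ relays are 1 on $[s-k\Delta,s]$, then at time $s$ all its relays are probe-full and its output is 0.*

*In particular, a gate with at most two relays outputs at time $s$ the NAND of inputs that are constant on $[s-2\Delta,s]$.*

*Proof.* In (a), all $j$ junction queues are nonempty by Lemma 3(a). A row slot can pass them all empty only after each has sent a packet, which takes $j$ slots. For (b), apply Lemma 3(b) to the relays from left to right. ∎

### 4.4 A Clocked Controller

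Let $x=(x_v)$ be a vector of bits with a distinguished *constant* bit. Let $F=(F_v)$ be Boolean functions of $x$, one for each other bit, that vanish whenever the constant bit is 0. Take a NAND circuit for $F$ with fan-in at most 2 and depth at most $D$. Set

$$u=(2D+4)\Delta,\qquad k=u+2\Delta,\qquad p=N+u,\qquad N\ge(k+2D+4)\Delta .$$

Each bit has a *memory row*. From left to right, we place:

1. for each memory row, a *stretcher*, which is a gate whose $k$ relays all read that row;
2. the circuit for $F$, in topological order, with the stretcher outputs as inputs;
3. a *window generator*, which is a gate whose $\Delta$ relays all read a *clock row*;
4. for each memory row $v$, a *window relay* that reads the generator, followed by an *enable relay* that reads $F_v$;
5. the clock column, seven data columns, and the polling column.

The window and enable relays of $v$ both drive row $v$. The constant row has no enable relay. The clock column contains a lock and a *clock* class. The clock class turns into the clock row and has a sink with service time $p$ in column $N-1$.

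Each data column contains one *data* class and no lock. Each data class and each trigger turns into a memory row of its own. Apart from probes, all packets that enter a memory row wrap around and leave at a fast sink directly right of the stretchers.

**Lemma 5.** *From any state, after $O(1)$ powered cycles, time divides into rounds of $p$ cycles with the following property. In round $j$, each memory row is occupied except in a window of $\Delta$ slots. Let $x_v(j)=1$ if some slot of this window reaches the stretcher empty, and $x_v(j)=0$ otherwise. Then the constant bit is 1. For each other $v$, the enable relay leaves exactly $\kappa F_v(x(j))$ slots of window $j+1$ empty.*

*Proof.* The clock junction receives an attempt in every cycle, so the clock sink does too. Once its queue is full, the sink accepts one packet every $p$ cycles. The deflected packets wrap around and pass the generator. We may therefore assume that the generator sees 0 exactly at the times $jp$.

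By Lemmas 4(b) and 3(c), each relay of the generator sends exactly one packet per period. So its output is a run of exactly $\Delta$ ones. This run makes each window relay probe-full. The driver of a window relay is the first to enter its row and is never deflected. By Lemma 3(c), it occupies its row except in a window of $\Delta$ consecutive slots contained in $[jp,jp+2\Delta]$. The stretchers see this window within $[jp+N,jp+N+2\Delta]$.

By Lemma 4, the stretcher of row $v$ outputs $x_v(j)$ throughout

$$[jp+N+3\Delta,\ jp+N+k]=[(j+1)p-(2D+1)\Delta,\ (j+1)p+2\Delta].$$

Hence the circuit outputs $F(x(j))$ on $[(j+1)p-\Delta,\ (j+1)p+2\Delta]$.

Also by Lemma 4, all stretchers output 0 on $[(j-1)p+N+(k+3)\Delta,\ jp+N)$. So the circuit outputs $F(0)=0$ on $[jp+N-\Delta,\ jp+N)$, which lies between windows $j$ and $j+1$. By Lemma 3(b), every enable relay is therefore driver-full when window $j+1$ begins.

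If $F_v(x(j))=0$, Lemma 3(a) shows that the enable relay fills the whole window. Otherwise Lemma 3(d) shows that it fills $H+2B$ slots and leaves $\Delta-H-2B=\kappa$. ∎

Memory rows without a data class or trigger thus obey $x_v(j+1)=F_v(x(j))$, and they can store the state of any finite automaton. We choose an encoding in which every bit pattern represents a state.

A data class or trigger is *served* in a round if it is offered $\kappa$ slots. It *reports* if it leaves one of them empty, which sets its bit to 1. The automaton decides in each round which classes to serve, and it reads their reports.

### 4.5 Counters from Random Queues

The *backlog* of a data class or trigger is the number of its packets that have not entered the row. If a data class reports, its egress queue was empty two cycles before the empty slot passed, so its backlog is $O(1)$.

Let $f(s,t)$ be its arrivals in $(s,t]$ minus $\kappa$ times the number of rounds in which it is served. Considering the last report shows that its backlog $z$ satisfies

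$$z(s)+f(s,t)-O(1)\le z(t)\le\max\Big\{z(s)+f(s,t),\ \max_{s\le r\le t}f(r,t)\Big\}+O(1). \tag{2}$$

If there is no report in $(s,t]$, then $z(t)=z(s)+f(s,t)+O(1)$.

Six data classes have rate $\kappa/(2p)$. They form two banks, $(z_0,z_1,z_2)$ and $(z_0',z_1',z_2')$. A *tick* is 1024 rounds. To run a class at integer *speed* $w$, with $|w|\le512$, the automaton serves it in $512-w$ fixed rounds of every tick. Then $f$ has mean $\kappa w$ per tick.

The seventh data class is the *input*, with rate $\lambda_0/(1+4^n)$, where $\lambda_0=\kappa/p$.

The automaton always serves the start class and has four modes. Unless stated otherwise, the six bank classes run at speed 0, the input is served in every round, and the brake class is not served.

- **Wait.** This mode is entered from any mode whenever the start class does not report. Class $z_0$ runs at speed 0 and the other five at speed $-1$.
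- **Load.** This mode follows Wait when the start class reports. First, $z_0$ runs at $-1$, $z_1'$ runs at $+1$, and the input is not served, until $z_0$ reports. Then $z_0'$ and $z_2'$ run at $+1$ until the input reports. The banks then swap names, and $M$ begins.
- **Step.** This mode executes one instruction of $M$. Class $z_0$ runs at $-1$ and $z_0'$ at $+64$ until $z_0$ reports. Simultaneously, for $i=1,2$, class $z_i$ runs at $-2$ and $z_i'$ at $2r_i$ until $z_i$ reports. Here $r_i=256$ if counter $i$ is incremented, $r_i=16$ if it is decremented, and $r_i=64$ otherwise. Counter $i$ is declared zero if $z_i$ reports before $z_0$. After all three reports, the banks swap names.
- **Halt.** This mode is entered when $M$ halts. The brake class is served in every round.

### 4.6 Summary and Parameter Selection

**Algorithm 1: Construction of the NoC from $(M,B,\varepsilon)$**

1. Set $m=\max\{4,\lceil1/\varepsilon\rceil\}$. Build the circuit for the automaton above. Let $H$ be twice the number of rows used.
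2. Compute $\Delta,\kappa,u,k$, and set $\sigma=\min\{\varepsilon/2,\ 1/(100Hm^2)\}$.
3. Choose an even $N$ that leaves room for all columns and is at least $\max\{(k+2D+4)\Delta,\ 40H^2,\ 2/\varepsilon,\ 7\kappa/\sigma\}$. Set $p=N+u$.
4. Let $J$ be the number of lock, probe, driver and clock classes. Give each the rate $\delta=\sigma/(2p(J+2))$.
5. Set $\eta=\delta/(100m)$. Give each trigger the rate $\theta=\eta/(100mp)$ and each bulk class the rate $(1-\eta)/(mN)$.

The circuit does not depend on $H$ or $N$, and the number of columns used does not depend on $N$. So these choices are not circular.

Each bulk class has utilization $\rho=(1-\eta)/m\in[1/(2m),\varepsilon]$. All other classes together have utilization at most $\sigma$. The total injection rate is at most $1/N+\sigma\le\varepsilon$. This proves Theorem 2(a).

## 5 Stability Evaluations

Fix $n$, and let a scale $X$ tend to infinity. Arrivals are *typical* if every class deviates from its mean by at most $X^{2/3}$ on every subinterval of $[0,CX]$. Here $C$ is a sufficiently large constant. By Hoeffding's inequality, this fails with probability at most $\exp(-X^{1/4})$ for large $X$.

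Error terms $o(X)$ are uniform over typical arrivals. "With high probability" means with probability tending to 1, uniformly in the initial state. Lemma 1 gives rates of work on the scale $X$ when it is applied to blocks of $\sqrt X$ cycles.

Let $Q_i$ be the egress queue length of class $i$, and let $W$ be the bulk workload. A state is *regular of size $X$* if

$$\text{class 1 holds all slots},\qquad Q_1=\lambda_1X,\qquad Q_i\le2\lambda_iX\ \text{ for all } i.$$

For large $X$, such a state has $X/(2m)\le W\le Y\le3X$. Put $\tau=\rho X/(1-\rho)\ge X/(2m)$.

### 5.1 One Tour of the Polling Column

**Lemma 6.** *Suppose class 1 holds all slots, $Q_1=\lambda_1X$, and the controller workload is at most $2\sigma X+o(X)$. Suppose $Q_i\le\lambda_i\bar X$ in the polling column, where $2X\le\bar X=O(X)$. For typical arrivals:*

*(a) Class 1 gives up its slots at time $\tau+o(X)$. At that time, each probe, driver and clock queue has at least $\delta\tau-o(X)$ packets, each trigger has at least $\theta\tau-o(X)$, and each data backlog is $o(X)$.*

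*(b) All slots return to class 1 at a time $L\le 2.5\bar X$, and the state is then regular. The NoC does not empty before $L$. Except for $o(X)$ cycles, at most one bulk class holds slots, and it holds all of them unless a trigger holds one.*

*Proof.* A bulk class that holds a slot is served at rate at least $1-H/N>\rho$. It therefore loses all slots within $o(X)$ cycles after its egress queue empties. The workload $\rho X$ of class 1 drains at rate $1-\rho$, which gives the time $\tau+o(X)$. The triggers inject nothing in the meantime.

While class 1 holds all slots, the locks see only occupied row slots, after an initial $O(1)$ cycles. Each lock then injects at most $H+B$ packets, so its egress queue is nonempty from time $o(X)$ on. Thereafter, a slot reaches its source empty at most $H+B$ times.

Between two such visits, a slot is filled at most once by each other class of that column, because a freed slot meets the sources in cyclic order. So probes, drivers and the clock inject only $o(X)$ packets in total. By Lemma 1, each data class drains at rate at least $1-\sigma$ until its backlog is $o(X)$. This takes less than $\tau$. Part (a) follows.

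The non-bulk work available by time $t$ is at most $2\sigma(\bar X+t)+o(X)$. By Lemma 2(b), the triggers hold slots for at most $2H\sigma(\bar X+t)+o(X)$ of the first $t$ cycles. So a first slot reaches class 2 at some time $t^*=O(X)$, with $t^*\ge\tau-o(X)$.

By then, both triggers have had an empty egress queue. Hence the non-bulk work available in the next $r$ cycles is at most

$$2\sigma X+\sigma(t^*+r)+o(X)\le\sigma\big((4m+1)t^*+r\big)+o(X).$$

Lemma 2(b) and $H\sigma\le1/(100m^2)$ show that the triggers lose all slots within $t^*/(16m)+o(X)$ further cycles. The controller workload is then at most $t^*/(16m)+o(X)$.

Class 2 keeps its slots for at least $\rho t^*-o(X)\ge t^*/(2m)-o(X)$ cycles. While it holds all slots, Lemma 1 drains the controller at rate at least $1-\sigma$. So the controller workload falls to $o(X)$ during this visit.

The classes $3,\dots,m,1$ each have $\Omega(X)$ packets when their turn comes. Each therefore collects all slots from its predecessor within $o(X)$ cycles. Up to $o(X)$, each bulk visit multiplies $\bar X+t$ by at most $1/(1-\rho)$. The triggers multiply it by at most $1/(1-2H\sigma)$. The product is below $3.2$, so $L\le2.5\bar X$.

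At time $L$ we have $Q_1/\lambda_1=L-\tau+o(X)=\Omega(X)$. Every other class had $o(X)$ packets at some time in $[\tau-o(X),L]$. Hence the state is regular. ∎

### 5.2 The Decision of the Controller

Start in a regular state of size $X$. Then $L\le5X$ for typical arrivals. Let $I$ be $L$ minus the work done by the bulk sinks during the tour. The bulk workload $W'$ at the end satisfies

$$W'-W=I-\eta L+o(X). \tag{3}$$

By Lemma 6(b), $I\ge-o(X)$.

**Lemma 7.** *With high probability, $I\le\eta\tau/3$ if $M$ halts from $(n,0)$, and $I\ge\delta\tau-o(X)$ otherwise.*

*Proof.* By Lemma 6(a), there is a stopping time $t_1=\tau+o(X)$ at which the start class holds all slots and Lemma 5 applies. The controller stays powered for $\delta\tau-o(X)$ cycles, since a source injects at most one packet per cycle.

A served trigger that holds a slot sends at least one packet per round. At most $14\theta X+o(X)$ trigger packets are available in the tour. So the rounds in which a served trigger holds a slot take at most

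$$14p\theta X+o(X)\le0.28\,\eta\tau+o(X) \tag{4}$$

cycles in total. This is less than the powered time.

*Initialization.* Let $t_2$ be the first end of a round at which the start backlog is at most $H+B+\kappa$. Until then, this class sends $\kappa$ packets per round and never reports, so the automaton waits. Given the state at $t_1$, the time $t_2$ depends only on the arrivals of the start class. Moreover $t_2-t_1=\Omega(X)$ with high probability.

Apply (2) on $[t_1,t_2]$. All data classes except $z_0$ start at $o(X)$ and have negative drift, so they are bounded in probability at $t_2$. Class $z_0$ has zero drift, so $z_0(t_2)=o(X)$ with high probability. Also,

$$z_0(t_2)\ge\max_{t_1\le s\le t_2}f(s,t_2)-O(1).$$

Up to $O(1)$, the right side is the maximum of a nondegenerate centered random walk over $\Omega(X)$ steps. Hence $z_0(t_2)\to\infty$ in probability.

After $t_2$, the start class sends at least one packet per round while it holds a slot or has a packet at its junction. It receives $\theta p<1/2$ packets per round on average. So, after a delay that is bounded in probability, it has neither a slot nor a packet at its junction. The brake class now has all slots, and the start class reports in every round.

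Let $t_3$ be two rounds later, and write $z_0(t_3)=\kappa y$. With high probability the automaton is in the first part of Load, and the other data backlogs are at most $y^{2/3}$. In probability, $y\to\infty$ and $y/X\to0$.

*Simulation.* By the law of the iterated logarithm, the following event has probability tending to 1. For all $t$, the arrivals of each data class in the $t$ cycles after $t_3$ deviate from their mean by at most $(y+t)^{2/3}$. We work on this event.

The first part of Load lasts $y+O(y^{2/3})$ ticks. The input accumulates at rate $\lambda_0/(1+4^n)$ and then drains at rate $4^n\lambda_0/(1+4^n)$. So the second part lasts $4^{-n}y+O(y^{2/3})$ ticks.

We claim that after $j$ instructions, with true counter values $c_1,c_2$ and with $c_0=0$,

$$z_i=\kappa\,4^{c_i-n}\,64^j\,y\,\big(1+O(y^{-1/3})\big),\qquad i=0,1,2. \tag{5}$$

We also claim that the other bank has size $O((256^jy)^{2/3})$ and that the elapsed time is $O(256^jy)$. The constants do not depend on $j$.

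This holds for $j=0$. Since $c_i\le n+j$, the next instruction takes $O(256^jy)$ cycles. By (2), it transfers $r_iz_i$ to $z_i'$, with $r_0=64$, up to an error $O((256^jy)^{2/3})$. The same bound holds for what remains in $z_i$, which is $O(1)$ at its report.

The new relative error is $O((2/3)^jy^{-1/3})$, because $256^{2/3}/64<2/3$. These errors are summable, so (5) persists. The ratio of the reporting times of $z_i$ and $z_0$ is close to $1/2$ if $c_i=0$, and is at least about 2 otherwise. So all zero tests are correct.

*Outcome.* If $M$ halts, Halt is reached after $O(y)=o(X)$ cycles, and the brake class is served from then on. By (4) and Lemma 6(b), $I\le\eta\tau/3$.

Otherwise the brake class is not served while the controller is powered. It keeps all slots, and no bulk sink works for $\delta\tau-o(X)$ cycles. ∎

### 5.3 Machines That Do Not Halt

*Proof of Theorem 2(c).* Consider a tour from a large regular state. For typical arrivals, the next state is regular, and (3) gives $W'\ge W-6\eta X\ge W/2$. With high probability, Lemma 7 gives more:

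$$W'-W\ge\frac{\delta X}{2m}-5\eta X-o(X)\ge\frac{\delta X}{3m}\ge\frac{\delta W}{9m}.$$

Thus, while $W$ is above a fixed level and tours are typical, $\log W$ dominates a random walk with bounded steps and positive drift. Start sufficiently high. With probability at least $3/4$, this walk stays above a line of positive slope that begins at half its initial height.

Along that line, the probabilities $\exp(-X^{1/4})$ of an atypical tour sum to less than $1/4$. So the NoC never empties with probability at least $1/2$.

Arbitrarily large regular states are reachable from the empty state, by letting only class 1 receive packets. Hence the chain is transient. Only finitely many states have a given number of packets, so this number tends to infinity almost surely. ∎

### 5.4 Machines That Halt

Stability requires control of every state, including states in which the slots are scattered and the controller contains arbitrary data.

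**Lemma 8.** *There is a constant $C_1$ with the following property. If $Y(0)=X$ is large and arrivals are typical, then by time $C_1X$ either $Y\le X/4$ has occurred or a regular state has been visited.*

*Proof.* Otherwise there is a sequence of typical paths, with $X\to\infty$, that violates the claim for the constant determined below. Divide time, workloads and cumulative work by $X$. Pass to a subsequence on which they converge uniformly on $[0,A]$, where $A=20H$. The limits are Lipschitz, and the limiting total workload is at least $1/4$.

Where some queue of the polling column is positive in the limit, Lemma 2(a) bounds the number of holder changes locally. Along a further subsequence, the assignment of slots to holders therefore converges to a locally piecewise constant one.

On $[0,A]$, the total bulk work is at most $1+A$. The total non-bulk work is at most $1+\sigma A\le2$. We bound the measure of five sets of times, excluding the earlier sets each time.

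1. *All queues of the polling column are zero.* Almost everywhere on this set, class 1 and the triggers work at total rate at most $\rho+\sigma\le1/2$. The controller workload is positive, so by Lemma 1 the controller works at rate at least $1/2$. The measure is at most 4.
2. *A trigger holds a slot.* By Lemma 2(b), the measure is at most $2H$.
3. *At least two bulk classes hold slots.* Call the measure $e$. Lemma 2(c) gives $(1-H/N)(A-4-2H+e)\le1+A$. Since $H/N\le1/(2A)$, we get $e\le2H+7$.
4. *Class 1 holds a slot.* Its total work is at most $1+A/4$, so the measure is at most $2+A/2$.
5. *The controller workload is positive.* At the remaining times, one bulk class $a\ge2$ holds all slots. The controller then works at rate at least 1, so the measure is at most 2.

These bounds sum to $14H+15<A$. Hence there is a time at which the controller workload is zero, in the interior of an interval where one bulk class $a\ge2$ holds all slots. All other queues of the polling column are positive at that time.

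Return to the unscaled paths, and call this time $t_0$. As in Lemma 6, the slots pass through $a+1,\dots,m$ and gather at class 1 at some time $t_1$. Then $Q_1=\lambda_1X'$ with $X'\ge t_1-t_0+\Omega(X)$. The controller workload is at most $\sigma X'+o(X)$. Lemma 6 applies and yields a regular state.

Since $Y(t)\le X+2t+o(X)$, the time $t_1$ and the parameter $\bar X$ are bounded by multiples of $X$ that do not depend on the subsequence. So is the time of the regular state. Taking $C_1$ larger than this last multiple gives a contradiction. ∎

*Proof of Theorem 2(b).* From a large regular state, Lemma 7 and (3) give

$$W'\le W-\tfrac23\eta\tau+o(X)\le\Big(1-\frac{\eta}{12m}\Big)W$$

with high probability. Large regular states also satisfy $Y\le6mW$.

Now start from any state with large $Y(0)=X$. Apply Lemma 8 and then a bounded number of tours. With high probability, $Y\le X/4$ occurs by time $C_2X$, for a constant $C_2$.

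Let $\nu$ be the first such time, truncated at $C_2X$. Arrivals are bounded, so $Y(t)=O(X)$ for all $t\le\nu$ on every path. Hence $\mathbb E\,Y(\nu)^2\le X^2/2$ for large $X$, and $\sum_{t<\nu}Y(t)=O(X^2)$. This is (1). ∎

### 5.5 Consequences for Latency Models

*Proof of Corollary 3.* Choose $M$ with an undecidable halting set. By Theorem 2, this set equals the set of stable $n$. It is neither finite nor cofinite. So stability changes infinitely often as the input rate decreases, which excludes both monotone and semialgebraic regions.

Suppose an algorithm outputs a bound $U(n)$ on the average latency for every stable $n$, and terminates on the others. Since $\sum_i\lambda_i\le1$, a stable NoC then contains at most $2U(n)$ packets with stationary probability at least $1/2$.

There are finitely many such states, and each empties in a computable time if no packet arrives. This gives a computable positive lower bound on the stationary probability of the empty state. By Kac's formula, it gives a computable upper bound $R(n)$ on the mean return time to that state, valid whenever $n$ is stable.

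Now run $M$ on $(n,0)$. In parallel, compute the mean of the return time truncated at $t$, for $t=1,2,\dots$. These means are computable rationals. If $M$ halts, they never exceed $R(n)$. If it does not, they tend to infinity. Exactly one of the two searches succeeds, which decides halting. This is a contradiction. ∎

In particular, no terminating method estimates the average latency of all stable instances within a constant factor. This includes any method that first computes deflection probabilities, by formula or by a finite simulation, and then inserts them into a queueing model.

## 6 Conclusions

In a priority-aware torus of unidirectional rings with finite buffers, a total sink utilization below 1 guarantees stability. Arbitrarily close above this value, stability is undecidable and latency has no computable bound. This holds for every buffer size, even when each link and sink is almost unloaded.

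These are worst-case results. They use designed traffic and sinks whose service time is comparable to the row length, and they do not conflict with the accuracy observed in [1]. They show that a general model of deflection must restrict the traffic or the architecture. The proofs do not cover shortest-direction routing on bidirectional rings or buffer reservation. Whether either feature restores decidability remains open.
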